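\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\X}{\bm{X}}
\newcommand{\cB}{\mathcal{B}}

\title{AdaZeta without Smoothing: A Short Convergence Proof for\\
Zeroth-Order Fine-Tuning with a Query Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods fine-tune language models from loss values alone, at the
price of a noisy and biased gradient estimate. The AdaZeta method of Yang et
al.\ (2024) averages a growing number of such estimates, and its main theorem
bounds the gradient at a random iterate in terms of this schedule. We give a
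short, self-contained proof of that theorem. The bounded-gradient assumption
makes the conclusion immediate when the finite-difference error is large. When
the error is small, one Taylor inequality controls the bias, the second moment
and the descent. The proof needs no smoothed loss, no sampling-variance formula
and no condition on the learning rate. Its constants are explicit, and an
example shows that their dependence on the batch size and the query cap cannot
be removed.
\end{abstract}

\section{Introduction}
Zeroth-order (ZO) fine-tuning replaces backpropagation by finite differences
along random directions, which saves much of the memory needed for training
\citep{malladi}. To make it more stable, \citet{yang} proposed AdaZeta, which
trains small tensorized adapters and averages $Q_k$ finite differences at step
$k$. Their Theorem~1 states that, for a smooth loss with bounded gradients, an
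iterate $\w_T$ drawn uniformly from $K$ steps satisfies
\begin{equation}\label{eq:source}
\E\|\nabla\ell(\w_T)\|^2\le
\mathcal{O}\Big(\frac{R+\epsilon^2L+C(d,\epsilon)\sum_k 1/Q_k}{K\epsilon}\Big).
\end{equation}
Here $R$ is the initial optimality gap, $L$ the smoothness constant, $\epsilon$
the perturbation scale and $d$ the number of trainable parameters.

The usual route to such a bound goes through a smoothed loss, for which the
estimator is unbiased \citep{nesterov,ghadimi}. The result must then be carried
back to the true loss. \citet{yang} also work with a smoothed loss, and they add
a separate calculation of the mini-batch variance. A shorter route expands the
finite difference directly \citep{duchi} and applies a descent lemma for biased
gradients \citep{ajalloeian}. However, those results restrict the learning rate
and leave an error of order $\epsilon^2L^2d^3$, whereas $C(d,\epsilon)$ has no
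cubic term.

In this paper, we remove both obstacles from the direct route with two one-line
observations. Our contributions are the following:
\begin{itemize}
\item We prove an explicit bound for every learning rate, perturbation scale
and query schedule. The proof uses one Taylor inequality and elementary
Gaussian moments.
\item We deduce \eqref{eq:source} with the original $C(d,\epsilon)$ and without
the term $\epsilon^2L$. We also deduce the stronger form in which
$C(d,\epsilon)$ does not grow with $K$.
\item We determine what the $\mathcal{O}$ in \eqref{eq:source} may hide, and we
show that more queries alone do not drive the gradient to zero.
\end{itemize}

\section{Background}
\subsection{Zeroth-order Estimation}
Let $\ell:\mathbb{R}^d\to\mathbb{R}$ be the average loss over $N$ samples, and
let $\ell_{\cB}$ be the average over a mini-batch $\cB$ of size $B$. The
starting point $\w_1$ is fixed, and $R:=\ell(\w_1)-\inf\ell$ is finite. At step
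$k$, AdaZeta \citep[Algorithm~1]{yang} draws a uniform mini-batch $\cB_k$ and
directions $\z_{k,q}\sim\mathcal{N}(0,I_d)$, independently of each other and of
the past. With learning rate $\eta$, it sets
\begin{equation}\label{eq:update}
\g_k=\frac1{Q_k}\sum_{q=1}^{Q_k}
\frac{\ell_{\cB_k}(\w_k+\epsilon\z_{k,q})-\ell_{\cB_k}(\w_k-\epsilon\z_{k,q})}
{2\epsilon}\,\z_{k,q},
\qquad \w_{k+1}=\w_k-\eta\g_k .
\end{equation}
The query number is $\min(\alpha e_k^\beta,Q_{\max})$, where
$e_k=\lfloor k/\lceil N/B\rceil\rfloor$ is the epoch and
$\alpha,\beta\in(0,1)$. For \eqref{eq:update} to be defined, this value must be
rounded to an integer $Q_k\in[1,Q_{\max}]$, which gives $Q_1=1$. We write
$S:=\sum_{k=1}^K1/Q_k$. The adapters play no role in the analysis beyond
determining $\ell$ and $d$.

\subsection{The Constant in the AdaZeta Bound}
At the end of their Appendix~C, \citet{yang} define
\begin{equation}\label{eq:C}
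C(d,\epsilon)=\sum_{k=1}^KC_0=KC_0,\qquad
C_0:=\frac{\eta^2L}{2}\cdot\frac{N-B}{N(B-1)}
\Big(2d\delta^2+\frac{\epsilon^2L^2d^2}{2}+2\delta\Big),
\end{equation}
where $\delta$ bounds the gradients. This is finite and positive exactly when
$1<B<N$. Their discussion treats $C(d,\epsilon)$ as independent of $K$, so they
may intend the stronger statement with $C_0$ in its place. We prove both.

\section{Methods}
We first describe the two observations that shorten the proof. We then state
the assumptions and the theorem, and discuss the constants.

\subsection{The Proof Framework}
Each finite difference in \eqref{eq:update} is a directional derivative plus a
scalar remainder $r$, whose root mean square is at most $\epsilon L(d+2)/2$.

\paragraph{Only a Small Remainder Needs Analysis.}
The squared gradient never exceeds $\delta^2$. A bound that contains the squared
size of the remainder is therefore automatic once that size reaches $\delta$.
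Below this threshold, the remainder obeys the same bounds as the directional
derivative. It changes the second-moment bound by a factor of four, and no
$d^3$ term appears.

\paragraph{The Bias Is Tested in One Direction.}
The bias of the estimator is $\E[r\z]$. Moving the norm inside the expectation
costs a factor $\|\z\|\approx\sqrt d$. Pairing with a unit vector avoids this
cost, because a one-dimensional projection of $\z$ has variance one. The
resulting estimate is good enough to make smoothing unnecessary.

\subsection{Theoretical Analysis}
We use the two assumptions of \citet{yang}. As in their proof, these apply to
the sampled losses, and so they hold for $\ell$ by averaging.

\medskip\noindent
\textbf{A1:} Every $\ell_{\cB}$ has an $L$-Lipschitz gradient.

\smallskip\noindent
\textbf{A2:} There is $\delta>0$ such that
$\|\nabla\ell_{\cB}(\w_k)\|\le\delta$ for every $\cB$ and every step $k$.

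\medskip\noindent
Note that A2 concerns only the iterates, and not the perturbed points.

\begin{theorem}\label{thm:main}
Assume A1 and A2. Fix $\eta,\epsilon>0$ and positive integers $Q_1,\dots,Q_K$,
and let $T$ be uniform on $\{1,\dots,K\}$ and independent of the run. With
$\rho:=\min\{\delta,\epsilon L(d+2)/2\}$,
\begin{equation}\label{eq:main}
\E\|\nabla\ell(\w_T)\|^2\le
\frac{2R}{\eta K}+\rho^2+4\eta L\delta^2\Big(1+\frac{(d+2)S}{K}\Big).
\end{equation}
In particular, for the AdaZeta schedule and $1<B<N$,
\begin{equation}\label{eq:both}
\E\|\nabla\ell(\w_T)\|^2\le\kappa\,\frac{R+C(d,\epsilon)S}{K\epsilon}
\qquad\text{and}\qquad
\E\|\nabla\ell(\w_T)\|^2\le\kappa\,\frac{R+Q_{\max}C_0S}{K\epsilon},
\end{equation}
where $\kappa:=\tau B^2(16+2\tau/\delta)$ and $\tau:=\epsilon/\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first bound in \eqref{eq:both} gives \eqref{eq:source} as printed. The
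second gives the form with $C_0$, with hidden constant $\kappa Q_{\max}$.
Neither constant depends on $K$, $d$, $L$, $R$ or $N$. The explicit bound
\eqref{eq:main} also shows what the schedule achieves: it multiplies the
dimension-dependent noise by $S/K$. The terms $\rho^2$ and $4\eta L\delta^2$
are unaffected by the schedule, and some such term is necessary.

\begin{proposition}\label{prop:floor}
Let $d=1$ and give every sample the loss $\ell(w)=\log(e^{2w}+2e^{-w})$. Then
A1 and A2 hold with $L=9/4$ and $\delta=2$. For any $\eta,\epsilon>0$ and
$w_1$, there are $c>0$ and $K_0$ such that $\E[\ell'(w_T)^2]\ge c$ for all
$K\ge K_0$, all query schedules and all $B\le N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:floor}. This result is not used in proving
Theorem~\ref{thm:main}.
\end{proof}

This example shows that any proof of \eqref{eq:source} must accept the
following dependencies.

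\paragraph{Query Cap and Batch Size.}
Take $N=B+1$, so that $C_0$ has order $B^{-2}$, and let $K\to\infty$, so that
$S/K\to1/Q_{\max}$. The hidden constant in the form with $C_0$ must then have
order at least $B^2Q_{\max}$, which matches ours. The printed form also needs
dependence on $B$, as one sees by fixing a large $K$ and letting $B\to\infty$.
When $B=N$, we have $C(d,\epsilon)=0$ and \eqref{eq:source} is false, although
\eqref{eq:main} still holds. The example also contradicts the remark of
\citet{yang}, after their theorem, that an uncapped schedule sends the true
gradient to zero.

\paragraph{Learning Rate.}
The original proof ends by dividing by $\eta$ and writes $\epsilon$ in the
denominator, so its $\mathcal{O}$ also hides $\tau$. This cannot be avoided.
Fix $w_1\ne0$, $\epsilon$ and a large $K$, and let $\eta\to0$. The left side of
\eqref{eq:source} tends to $\ell'(w_1)^2>0$, while the fraction on the right
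tends to $(R+\epsilon^2L)/(K\epsilon)$.

\section{Further Comparison with Earlier Proofs}
\paragraph{The Original Argument.}
\citet{yang} combine a smoothed loss, two noise variables, a finite-population
variance formula \citep{lohr}, a moment estimate modeled on \citet{ghadimi}, a
Hessian bound and a smoothing lemma of \citet{liu}. We need none of these.
Their last estimate also drops two terms that do not decay with $K$. We keep
the corresponding terms in \eqref{eq:main} and absorb them explicitly.

\paragraph{Proofs by Smoothing.}
\citet{nesterov} and \citet{ghadimi} identify the mean of the estimator with
the gradient of a Gaussian convolution, and then compare that function with the
loss. A compact recent treatment of the estimator \citep[Lemmas~2 and~3]{chen}
uses this identity for the bias and a Taylor expansion for the second moment.
In our proof, the same expansion gives both.

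\paragraph{Direct Proofs.}
The closest earlier argument is Lemma~1 of \citet{duchi}, together with their
multi-query extension, followed by the descent lemma of \citet{ajalloeian}. We
take the decomposition into derivative and remainder from the former, and the
treatment of bias in the descent step from the latter. The random output
iterate is due to \citet{ghadimi}. Combining these results as stated requires
$\eta\le1/L$ and leaves a squared bias of order $\epsilon^2L^2d^3$. For
$\eta=\epsilon$, $\delta=1$ and $\epsilon L=d^{-3/2}$, that term has order one,
while the second bound in \eqref{eq:both} becomes $\mathcal{O}(d^{-1/2})$ as
$K\to\infty$. \citet[Appendix~B.7]{peng} also bound the finite-difference error
directly, for exact function values, a fixed number of directions and a tuned
learning rate. Finally, error floors for general biased oracles are known
\citep{ajalloeian}, and Proposition~\ref{prop:floor} exhibits one for
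\eqref{eq:update}.

\section{Conclusion}
The AdaZeta convergence theorem follows from a single Taylor inequality, applied
to the perturbations and then to the update. The same argument gives an explicit
bound that separates the effects of the initial gap, the perturbation scale and
the query schedule.

\section*{Limitations}
Every inequality used here is classical, and the contribution is the shorter
argument. The proof relies on A2, which the analysis of \citet{ghadimi} does not
need. Our bias term $\rho^2$ suffices for \eqref{eq:source} but is not optimal,
since the smoothing identity bounds the squared bias by $\epsilon^2L^2d$. We do
not claim that the dependence of $\kappa$ on $\tau$ and $\delta$ is optimal.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $n:=d+2$. If $\rho=\delta$, then \eqref{eq:main} holds because its left side
is at most $\delta^2$ by A2. In proving \eqref{eq:main}, we may therefore assume
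\[
\rho=\epsilon Ln/2\le\delta .
\]
If $f$ has an $L$-Lipschitz gradient, integrating that gradient along a segment
gives
\begin{equation}\label{eq:taylor}
|f(\w+\bm h)-f(\w)-\langle\nabla f(\w),\bm h\rangle|\le\tfrac L2\|\bm h\|^2 .
\end{equation}
We first apply this to a single query.

\begin{lemma}\label{lem:query}
Let $f$ have an $L$-Lipschitz gradient, and let $\bm v:=\nabla f(\w)$ satisfy
$\|\bm v\|\le\delta$. For $\z\sim\mathcal{N}(0,I_d)$, the vector
$\X:=\frac{f(\w+\epsilon\z)-f(\w-\epsilon\z)}{2\epsilon}\,\z$ satisfies
\[
\|\E\X-\bm v\|\le\rho\qquad\text{and}\qquad\E\|\X\|^2\le4n\delta^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:taylor} with $\bm h=\pm\epsilon\z$, we have
$\X=(\langle\bm v,\z\rangle+r)\z$ with
$|r|\le\epsilon L\|\z\|^2/2=\rho\|\z\|^2/n$. Recall the Gaussian moments
\[
\E\|\z\|^4=dn\le n^2,\qquad
\E\|\z\|^6=dn(d+4)\le n^3,\qquad
\E[\langle\bm v,\z\rangle^2\|\z\|^2]=n\|\bm v\|^2 .
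\]
Since $\E[\z\z^\top]=I_d$, Cauchy--Schwarz gives
$\langle\bm u,\E\X-\bm v\rangle=\E[r\langle\bm u,\z\rangle]
\le(\E r^2)^{1/2}\le\rho$ for every unit vector $\bm u$. This is the first
claim. For the second,
\[
\E\|\X\|^2\le2\E[\langle\bm v,\z\rangle^2\|\z\|^2]+2\E[r^2\|\z\|^2]
\le2n\delta^2+2n\rho^2\le4n\delta^2 .\qedhere
\]
\end{proof}

\paragraph{Proof of \eqref{eq:main}.}
Given the past and $\cB_k$, the vector $\g_k$ is an average of $Q_k$ independent
copies of $\X$, with $f=\ell_{\cB_k}$ and $\w=\w_k$. Expand $\|Q_k\g_k\|^2$. By
Lemma~\ref{lem:query}, each of the $Q_k$ diagonal terms has mean at most
$4n\delta^2$, and each other term has mean
$\|\E\X\|^2\le(\delta+\rho)^2\le4\delta^2$. Now average over $\cB_k$, and write
$\E_k$ for expectation given the past. Since
$\E_k\nabla\ell_{\cB_k}(\w_k)=\nabla\ell(\w_k)$, we obtain\footnote{The appendix
of \citet{yang} draws fresh directions for each sample, unlike their
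Algorithm~1. With A1 and A2 for single samples, the same expansion covers that
variant. It has $BQ_k$ independent terms, so $S$ improves to $S/B$ in
\eqref{eq:main}.}
\[
\|\E_k\g_k-\nabla\ell(\w_k)\|\le\rho,\qquad
\E_k\|\g_k\|^2\le4\delta^2(1+n/Q_k).
\]
Apply \eqref{eq:taylor} to $\ell$ with $\bm h=-\eta\g_k$, and put
$a_k:=\|\nabla\ell(\w_k)\|$. Then
\begin{align*}
\E_k\ell(\w_{k+1})
&\le\ell(\w_k)-\eta(a_k^2-\rho a_k)+2\eta^2L\delta^2(1+n/Q_k)\\
&\le\ell(\w_k)-\tfrac\eta2(a_k^2-\rho^2)+2\eta^2L\delta^2(1+n/Q_k).
\end{align*}
Take expectations, which are finite by induction because $\ell$ is bounded
below. Summing over $k\le K$, using $\ell(\w_1)-\E\ell(\w_{K+1})\le R$ and
dividing by $\eta K/2$ gives \eqref{eq:main}.

\paragraph{Proof of \eqref{eq:both}.}
We have $S\le K$ and $n\le3d$, and for either value of the minimum defining
$\rho$ we have $\rho^2\le\delta\epsilon Ln/2\le(2\tau/\delta)\,\eta Ld\delta^2$.
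Also $(N-B)/N\ge1/(B+1)$, so \eqref{eq:C} gives $\eta^2Ld\delta^2\le B^2C_0$.
Hence \eqref{eq:main} implies
\[
\E\|\nabla\ell(\w_T)\|^2
\le\frac{2R}{\eta K}+\Big(16+\frac{2\tau}{\delta}\Big)\eta Ld\delta^2
\le\kappa\,\frac{R+KC_0}{K\epsilon}.
\]
Finally, $KC_0\le C(d,\epsilon)S$ because $S\ge1/Q_1=1$, and
$KC_0\le Q_{\max}C_0S$ because $S\ge K/Q_{\max}$. \qed

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}
With $p:=2/(e^{3w}+2)$, we have $\ell'=2-3p\in(-1,2)$ and
$\ell''=9p(1-p)\in(0,9/4]$. Thus A1 and A2 hold, and $\ell'$ is strictly
increasing with $\ell'(0)=0$. All samples have the same loss, so $B$ and $N$
can affect the run only through the schedule.

A single query has absolute value at most $2z^2$. Hence $\E g_k^2\le12$ for
every schedule, and the conditional mean of $g_k$ given $w_k=w$,
\[
m(w):=\E\Big[\frac{\ell(w+\epsilon z)-\ell(w-\epsilon z)}{2\epsilon}\,z\Big],
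\]
is bounded and continuous. For $t>0$ we have
$e^{\ell(t)}-e^{\ell(-t)}=4\sinh t\,(\cosh t-1)>0$, so $m(0)>0$.

If the proposition fails, there is a sequence of runs with $K\to\infty$ and
$\E[\ell'(w_T)^2]\to0$. Then $w_T\to0$ in probability. The same holds for
$w_{T+1}$, because $P(|w_{T+1}|>t)\le P(|w_T|>t)+1/K$. Therefore
$g_T=(w_T-w_{T+1})/\eta\to0$ in probability, and its bounded second moment gives
$\E g_T\to0$. But $\E g_T=\E\,m(w_T)\to m(0)>0$, a contradiction. \qed

\end{document}
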